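# Uniform convergence rates for arbitrary series estimators when the regressor density is bounded only from below

Claude

*Autonomous unpublished manuscript*

**Abstract**

Series estimators are known to attain Stone's optimal uniform convergence rate when the regressor density is bounded above and below. Newey (1997), who asked whether that rate is attainable, assumed only the lower bound. This paper answers the question under his assumption, for least squares on arbitrary bounded measurable functions that are chosen before seeing the data and determine a unique fit. With $r$ regressors, smoothness $s$ and normal errors, the optimal rate can be attained if and only if $r=1$ or $s\le 1$. Otherwise every such estimator misses it by a power of the sample size, along a subsequence, for some fixed density and regression function. The bias terms in Newey's uniform rates for power series and splines are also shown to be sharp.

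*Key words*: Series estimation; Uniform convergence; Unbounded density; Lower bounds

*JEL classification*: C14

## 1. Introduction

Regressors in economic data are often concentrated. Prices cluster at focal values, and incomes bunch near kinks in a tax schedule. It is therefore natural to rule out regions with little data while placing no limit on concentration. Newey (1997, Assumption 8) does this, by requiring only that the regressors have a density on a rectangle that is bounded away from zero. He obtains optimal mean-square rates for power series and splines, but uniform rates slower than the bound of Stone (1982). He asks whether any series estimator attains that bound, and whether the difference between his rates for splines and power series is an artifact of the proof.

The first question is usually regarded as settled. Following de Jong (2002) and Huang (2003), the optimal uniform rate was obtained for splines, wavelets and partitioning estimators by Cattaneo and Farrell (2013), Belloni et al. (2015), Chen and Christensen (2015) and Cattaneo et al. (2020). However, the primitive conditions in these papers also bound the density from above. Extra observations in some region need not harm a well designed estimator, so one might expect a suitable basis to make this condition unnecessary.

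We show that such a basis exists exactly when there is one regressor or the smoothness is at most one. In all other cases least squares loses a power of the sample size, however the approximating functions are chosen in advance. They need not be continuous, nested, orthogonal or locally supported. A reweighted estimator attains the optimal rate in every case, so the loss is due to least squares.

The closest earlier lower bounds that we know of concern particular spaces of functions. Rakhmanov (1979) and Aptekarev et al. (2016) show that orthonormal polynomials can be large when the weight is bounded only from below, the latter obtaining the sharp order. Maran and Szepesvári (2026) relate uniform error to the Lebesgue constant, and construct a space for which a bounded change of density makes that constant exponentially large. Stewart (1989) bounds weighted projections over all weights for a fixed matrix. Here the bound must hold for every space, and the regression function must be smooth.

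To describe the estimator, let $(y_i,x_i)$, $i=1,\dots,n$, be the data and let $g_0(x)=\mathrm E[y|x]$. Let $p^K(x)$ be a vector of $K=K(n)$ functions, and

$$\hat g(x)=p^K(x)'(P'P)^{-1}P'Y,\qquad P=[p^K(x_1),\dots,p^K(x_n)]',\quad Y=(y_1,\dots,y_n)'. \tag{1}$$

If $P'P$ is singular, least squares does not determine the fit, and we count the error as infinite. This convention has no effect when $P'P$ is nonsingular with probability approaching one, as it is under the conditions of the series literature cited above.

## 2. Convergence rates

Let $\mathcal X=[0,1]^r$ and $|g|_0=\sup_{x\in\mathcal X}|g(x)|$. For integer $s>0$, let $C^s$ be the space of $s$ times continuously differentiable functions. For other $s>0$ let it be the Hölder space. Denote its norm by $|g|_s$.

*Assumption 1.* The data are i.i.d., with $y_i=g_0(x_i)+\varepsilon_i$ and $\varepsilon_i$ standard normal and independent of $x_i$.

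*Assumption 2.* $g_0\in C^s$, and $x_i$ has a density $f\ge 1/2$ on $\mathcal X$.

These conditions imply Assumptions 1, 4 and 8 of Newey (1997), and for integer $s$ his Assumption 9. Let $\mathcal M$ be the set of pairs $(f,g_0)$ satisfying Assumption 2, with the complete metric $\int|f-\tilde f|+|g_0-\tilde g_0|_s$. A property is *generic* if it holds on a countable intersection of dense open subsets of $\mathcal M$. By Baire's theorem, it then holds on a dense set.

*Assumption 3.* For each $n$, the components of $p^K$ are bounded Borel functions that do not depend on the data or on $(f,g_0)$.

The functions may change arbitrarily with $n$, and there is no restriction on $K$. Stone's rate is $(\log n/n)^{s/(2s+r)}$. The main result is the following.

*Theorem 1. If $r\ge2$ and $s>1$, there is $\delta>0$, depending only on $r$ and $s$, such that under Assumptions 1–3, for generic $(f,g_0)$,*

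$$\limsup_{n\to\infty}\ \mathrm{Prob}\big(|\hat g-g_0|_0>n^{\delta-s/(2s+r)}\big)=1 .$$

The pair $(f,g_0)$ may depend on the sequence of approximating functions, but it does not vary with $n$. The result covers a twice differentiable demand function of price and income.

The source of the loss is easy to see for a plane fitted on one cell. Suppose most observations lie near three almost collinear points. Least squares then tilts the plane steeply across their line in order to absorb the curvature of $g_0$ along it. Finite element interpolation on flat triangles has the same defect (Babuška and Aziz, 1976).

A general basis could contain irregular functions that absorb the curvature harmlessly. Also, without continuity one cannot move points until a configuration becomes nearly singular. The proof instead supposes that the fit is stable for every density. It uses heavy weights to reduce the problem to a small ball, and then concentrates the data on the set where a random linear combination is close to zero. Stability forces a bounded linear combination to follow the sign changes across this thin set. When $r\ge2$, a second moment calculation shows that none can.

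Several of the tools are borrowed. The $\ell_1$ penalty in Step 1 of the proof is related to the design theorem of Elfving (1952), and Step 2 uses the determinant criterion of Kiefer and Wolfowitz (1960). Step 5 uses Cauchy variables to represent $\ell_1$ norms, as in Indyk (2006), with a second moment argument like that of Kaufman (1968).

## 3. Attainable rates

Divide $\mathcal X$ into $L^r$ equal cubes, and let $\hat g$ be the series estimator that fits a polynomial of degree $\lceil s\rceil-1$ on each. For a weighted version, divide each cube into $b^r$ equal subcubes, where $b$ is a sufficiently large constant depending on $r$ and $s$. Let $\tilde g$ be the fit that weights each observation by the reciprocal of the number of observations in its subcube.

*Theorem 2. Suppose Assumptions 1 and 2 are satisfied and $L\asymp(n/\log n)^{1/(2s+r)}$. If $r=1$ or $s\le1$, then*

$$|\hat g-g_0|_0=O_p\big((\log n/n)^{s/(2s+r)}\big).$$

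*For all $r$ and $s$, the same rate holds for $\tilde g$.*

This result follows from classical arguments, and is included to complete the classification. Together, Theorems 1 and 2 show that some estimator (1) satisfying Assumption 3 attains Stone's rate throughout $\mathcal M$ if and only if $r=1$ or $s\le1$.

## 4. Power series and regression splines

The exponent $\delta$ that our proof gives is very small. For the estimators in Newey (1997) the loss can be found exactly. A power series consists of the first $K$ monomials, in any order of nondecreasing degree; for it let $\zeta_K=K$. A spline basis is a tensor product with equally spaced knots and fixed degree $m\ge\max(1,s-1)$; for it let $\zeta_K=\sqrt K$. Let $\mathbf 1=(1,\dots,1)$.

*Theorem 3. For power series or splines, suppose Assumptions 1 and 2 are satisfied, $K\to\infty$ and $\zeta_K^2\log K/n\to0$. Then*

$$|\hat g-g_0|_0=O_p\big(\zeta_K[\sqrt{\log K/n}+K^{-s/r}]\big).$$

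*Also, for any positive $a_n=o(\zeta_K[n^{-1/2}+K^{-s/r}])$ and generic $(f,g_0)$,*

$$\limsup_{n\to\infty}\ \mathrm{Prob}\big(|\hat g(\mathbf 1)-g_0(\mathbf 1)|>a_n\big)=1 .$$

The upper bound is essentially known (Chen and Christensen, 2015, Section 2.2). The lower bound shows that the bias terms $\zeta_KK^{-s/r}$ in Newey's Theorems 4 and 7 cannot be improved under his assumptions. Up to logarithms, the best rate that these choices of $K$ guarantee on $\mathcal M$ is

$$n^{-(2s-r)/(4s)}\ \text{ for splines with } s>r/2,\qquad n^{-(s-r)/(2s)}\ \text{ for power series with } s>r. \tag{2}$$

Thus the difference between the two bases is real. For $r=s=2$, splines give $n^{-1/4}$, where Stone's rate is about $n^{-1/3}$.

There is also a consequence for asymptotic normality. For the functional $g(\mathbf 1)$, Newey's variance $V_K$ is at most a constant times $\zeta_K^2$. If $\sqrt nK^{-s/r}\to\infty$, Theorem 3 shows that $\sqrt nV_K^{-1/2}[\hat g(\mathbf 1)-g_0(\mathbf 1)]$ is generically not bounded in probability. The undersmoothing condition $\sqrt nK^{-s/r}\to0$ in his Theorems 5 and 8 therefore has the right order. The weaker condition $\sqrt{n/K}\,K^{-s/r}\to0$, which suffices for splines with a bounded density, does not carry over.

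## 5. Conclusion

With two or more regressors and smoothness above one, no prior choice of approximating functions can replace an upper bound on the density. Reweighting the observations can. We have not determined the best $\delta$ in Theorem 1, and our lower bounds do not cover penalized estimators or a data-dependent choice of the functions or their number.

## Appendix. Proofs of Theorems

Throughout, $C$ and $c$ are generic positive constants, and $V$ is the span of the approximating functions. We may assume that these are linearly independent in $L^2(dx)$, since otherwise $P'P$ is almost surely singular.

For a finite measure $F$, let $\|\cdot\|_F$ be the $L^2(F)$ norm, $\Pi_F$ the orthogonal projection on $V$, and $k_F$ its kernel. Then

$$k_F(x,x)=\sup_{q\in V}q(x)^2/\|q\|_F^2,\qquad \int k_F(x,x)\,dF=\dim V .$$

Let $\zeta(V)^2=\sup_xk_{dx}(x,x)$, which is at least $\dim V$. Let $\hat\Pi$ be the sample projection. A *bump* of radius $\rho$ at $z$ is $\psi((\cdot-z)/\rho)$. Here $\psi$ is a fixed smooth function with values in $[0,1]$, equal to one on the ball of radius $1/2$ and supported in the open unit ball.

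*Lemma A.1. If $r\ge2$ and $s>1$, there is $\kappa=\kappa(r,s)>0$ with the following property. Fix a probability measure $F_0$ with a bounded density that is at least $1/2$, and fix $t\in(0,1]$. For all large $K$ and every $V$ with $\dim V\le K$, there are a point $x$, a function $g\in C^s$, and a measure $\nu$ with bounded density and mass at most $t$, such that for $F=F_0+\nu$,*

$$|g(x)-\Pi_Fg(x)|>K^{\kappa-s/r}|g|_s+K^{1/2-s/(2r)}\|g\|_F. \tag{A.1}$$

*Proof.* No constant in this proof depends on $V$ or $K$. Let

$$h=K^{-1/r},\quad A=K^\kappa,\quad \sigma=A^{-50s},\quad N=(A/\sigma)^{1/(s-1)},\quad T=(N/\sigma)^{40r},\quad w=T/K .$$

Then $N\ge A$, and $T$ is a fixed power of $A$. Choose $\kappa$ so small that $AT^{s+3/2}\le\sqrt K$ and $T^3\le K^{s/r}$. In particular $T^5\le K$.

Suppose that (A.1) never holds. Then for all $x$, $g$ and $\nu$ as in the lemma, and $F=F_0+\nu$,

$$|g(x)-\Pi_Fg(x)|\le Ah^s|g|_s+\sqrt K\,T^{-3/2}\|g\|_F. \tag{A.2}$$

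Call an interior point *regular* if it is a Lebesgue point of every function in $V$. Almost all points are regular. Call a measure *admissible* if it is the sum of a measure with bounded density and finitely many atoms at regular points. Replacing atoms by uniform distributions on shrinking balls extends (A.2) to all admissible $\nu$ of mass at most $t$.

*Step 1: Removing the limit on mass.* Call a set $B$ of regular points *separated* if its points are at least $h/8$ apart. Then $|B|\le CK$. For separated $B$ and admissible $\nu_0$ of mass at most $T^{-2}$, let

$$F_1=F_0+\nu_0,\qquad F=F_1+w\sum_{z\in B}\delta_z .$$

The mass of $F$ can be of order $T$, so (A.2) does not apply directly. We claim that, with $\tau=wk_F(x,x)$,

$$|g(x)-\Pi_Fg(x)|\le Ah^s|g|_s+C[(1+\tau)/T]^{1/2}\|g\|_F/\sqrt w. \tag{A.3}$$

Write $k_z=k_{F_1}(z,\cdot)$, $k=k_F(x,\cdot)$ and $\mu_z=wk(z)$, so that $k=k_x-\sum_z\mu_zk_z$. Let $\mu'$ minimize

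$$\Big\|k_x-\sum_z\mu'_zk_z\Big\|_{F_1}^2+\|\mu'\|_2^2/w+2\|\mu'\|_1^2/t .$$

Put $k'=k_x-\sum_z\mu_z'k_z$ and $M=\|\mu'\|_1$. The first-order conditions are

$$k'(z)=\mu'_z/w+2Me_z/t,$$

where $|e_z|\le1$, and $e_z=\operatorname{sgn}\mu'_z$ when $\mu_z'\ne0$.

Let $\nu'_z=\mu'_z/k'(z)$ when $\mu'_z\neq0$, and $\nu_z'=0$ otherwise. Then $0\le\nu'_z\le w$ and $\sum_z\nu'_z\le t/2$. Hence (A.2) applies to $F'=F_1+\sum_z\nu'_z\delta_z$. By construction $k'=k_{F'}(x,\cdot)$, so

$$\Pi_{F'}g(x)=\int k'g\,dF_1+\sum_z\mu_z'g(z).$$

Let $\Delta^2=w\|k'-k\|_{F_1}^2+\|\mu-\mu'\|_2^2$. Since

$$\|k'-k\|_{F_1}^2=\sum_z(\mu_z-\mu'_z)[k'(z)-k(z)],$$

the first-order conditions give $\Delta^2\le CwM\sqrt{|B|}\,\Delta$. Thus $\Delta\le CTM/\sqrt K$ and $\|k'-k\|_{F_1}\le C\sqrt T\,M$.

Apply (A.2) for $F'$ to the sum of bumps of radius $h/(16T)$ and height $e_z$ at the points $z\in B$. This function has $h^s|g|_s\le CT^s$ and $\|g\|_{F_1}\le C/T$. Therefore

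$$M\le CAT^s+C\sqrt K\,T^{-3/2}+CT^{-1}\big(\sqrt{K\tau/T}+\sqrt T\,M\big).$$

It follows that $M\le C\sqrt{K(1+\tau)}\,T^{-3/2}$, and so $\Delta\le C[(1+\tau)/T]^{1/2}$. By the Cauchy–Schwarz inequality,

$$|\Pi_Fg(x)-\Pi_{F'}g(x)|\le\Delta\|g\|_F/\sqrt w .$$

Since $F'\le F$, (A.3) now follows from (A.2).

When $\nu_0=0$, write $k_B=k_F$, $\tau_B(x)=wk_B(x,x)$ and $\ell^B_z(x)=wk_B(x,z)$. Then

$$\Pi_Fg(x)=\int k_B(x,\cdot)g\,dF_0+\sum_z\ell_z^B(x)g(z),\qquad \tau_B(x)=w\|k_B(x,\cdot)\|_{F_0}^2+\sum_z\ell^B_z(x)^2. \tag{A.4}$$

Combining this with (A.3) gives

$$\Big|g(x)-\sum_z\ell^B_z(x)g(z)\Big|\le Ah^s|g|_s+C\Big[\frac{1+\tau_B(x)}T\Big]^{1/2}\Big[K\|g\|_{F_0}^2+\sum_zg(z)^2\Big]^{1/2}. \tag{A.5}$$

Take $g$ to be a sum of bumps of radius $h/16$ at the points of $B$, with heights forming an arbitrary unit vector. Then for some $C_1\geq1$, all separated $B$ and all $x$,

$$\sum_z\ell_z^B(x)^2\le C_1[A^2+\tau_B(x)/T]. \tag{A.6}$$

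*Step 2: Choice of $B$.* Let $\gamma=16C_1A^2$. Fix a separated $B$ at which

$$\gamma^{-|B|}\det\big(I+w[k_{F_0}(z,z')]_{z,z'\in B}\big)$$

is at least half its supremum, which is finite. Adding a point $x$ multiplies the determinant by $1+\tau_B(x)$. Hence:

- $\tau_B(x)\le2\gamma$ for each regular $x$ at distance at least $h/8$ from $B$;
- $\tau_z:=1+\tau_{B\setminus z}(z)\ge\gamma/2$ for each $z\in B$.

Write $\ell_z=\ell_z^B$. The rank-one update formula gives $\ell_z=wk_{B\setminus z}(z,\cdot)/\tau_z$. Thus $\ell_z(z)=1-1/\tau_z\ge1/2$. Since $\sum_z\ell_z(z)\le K$, we have $|B|\le2K$. Also, by (A.4) for $B\setminus z$,

$$\|\ell_z\|_{F_0}^2/w+\sum_{z'\ne z}\ell_z(z')^2=(\tau_z-1)/\tau_z^2\le1/\tau_z. \tag{A.7}$$

By (A.6) for $B\setminus z$ at $x=z$, the sum over $z'$ is at most $1/(4\tau_z)$. Hence $\|\ell_z\|_{F_0}^2\ge w/(2\tau_z)$. Integrating (A.6) for $B$, and using $\int\tau_B\,dF_0\le T$, gives

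$$\sum_z1/\tau_z\le CA^2K/T .$$

Call $z$ *weak* if $\tau_z<\sqrt T$. There are at most $CA^2K/\sqrt T$ weak points.

*Step 3: Reduction to a ball.* Draw $x_*$ uniformly from $[1/4,3/4]^r$. The probability that a weak point lies within $2Nh$ of $x_*$ is at most $CA^2N^r/\sqrt T$, which tends to zero. The points within $h/8$ of $B$ have volume at most $2\cdot4^{-r}$, so on average they fill at most half of the ball of radius $Nh$ about $x_*$.

We can therefore fix $x_*$ with two properties. The set $J$ of points of $B$ within $2Nh$ of $x_*$ contains no weak point. Also, at least a quarter of the ball of radius $Nh$ consists of regular points at distance at least $h/8$ from $B$.

Use the coordinates $y=(x-x_*)/h$, and let $\Omega$ be this set of regular points. (The dependent variable plays no part in this lemma.) Then $|\Omega|\asymp N^r$ and $|J|\le CN^r$. Let $v(y)=(\ell_z(x))_{z\in J}$ and $R=(N/\sigma)^{4r}$. The rest of the proof uses only the following properties, in which norms of $G$ refer to the new coordinates.

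(a) $1/2\le\|v(y)\|_1\le CA$ on $\Omega$.

(b) Let $H$ be affine, with $\|\nabla H\|\le1$ and $|H|\le1$ at some point of $\Omega$. Then there is $\xi$ with $\|\xi\|_1\le R$ and $|\xi'v-H|\le C\sigma$ on $\Omega$.

(c) Let $\pi$ be an admissible probability measure on $\Omega$, and let $G$ be smooth and supported in $\|y\|<2N$, with $|G|\le1$. Then there is $\beta$ with $\|\beta\|_\infty\le CA(1+|G|_s)$ and

$$\|G-\beta'v\|_\pi\le\|G-\xi'v\|_\pi+C\sigma^2\qquad\text{whenever }\|\xi\|_1\le2R .$$

For (b), apply (A.5) to $H(y)\psi(y/(2N))$, and let $\xi$ list its values on $J$. The error is at most

$$CAN^{1-s}+C\sqrt{\gamma/T}\,N^{1+r/2}\le C\sigma .$$

The case $H=1$ has $\|\xi\|_\infty\le1$, which gives the lower bound in (a). For the upper bound, apply (A.5) to the sum of bumps of radius $h/16$ and height $\operatorname{sgn}\ell_z(x)$ at the points $z\in J$.

For (c), let $\theta=T^{-1/4}$ and

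$$F=F_0+w\theta\pi+w\theta^2\sum_{z\in J}\delta_z+w\sum_{z\in B\setminus J}\delta_z .$$

This measure has the form considered in Step 1, with $B\setminus J$ as the separated set. Put $\|q\|_\circ^2=\|q\|_{F_0}^2/w+\sum_{z\in B\setminus J}q(z)^2$. Then $\bar q=\Pi_FG$ minimizes over $V$ the function

$$\mathcal L(q)=\|q-G\|_\circ^2+\theta\|q-G\|_\pi^2+\theta^2\sum_{z\in J}[q(z)-G(z)]^2 .$$

We have $\|G\|_\circ^2\le CN^r/T$. By (A.7), $\|\ell_z\|_\circ\le\theta$ for $z\in J$. Also, the symmetric matrix $[\ell_z(z')]$ has eigenvalues in $[0,1]$. Therefore

$$\mathcal L(\xi'v)\le\theta\|\xi'v-G\|_\pi^2+C\theta^2(\|\xi\|_1^2+N^r).$$

Since $\sqrt\theta R\le\sigma^2$, it follows that $\|\bar q-G\|_\pi\le\|\xi'v-G\|_\pi+C\sigma^2$ when $\|\xi\|_1\le2R$. Taking $\xi=0$ gives $\mathcal L(0)\le C\theta$, and hence $\|\bar q\|_\circ\le C\sqrt\theta$.

Let $\beta=(\bar q(z))_{z\in J}$. Applying (A.4) to $\bar q\in V$ gives, on $\Omega$,

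$$|\bar q-\beta'v|\le\sqrt{2\gamma}\,\|\bar q\|_\circ\le C\sigma^2 .$$

Finally, for $z\in J$ we have $wk_F(z,z)\le\theta^{-2}=\sqrt T$, while $\|G\|_F^2/w=\mathcal L(0)\le C$. Thus (A.3) at $z$ gives the bound on $\|\beta\|_\infty$. This proves (c).

*Step 4: Separation of pairs.* For $y,\tilde y\in\Omega$, let $d=\min(\|y-\tilde y\|,1)$. We claim that if $d\ge C_2\sigma$, for a large constant $C_2$, then for all real $a,\tilde a$,

$$\|av(y)+\tilde av(\tilde y)\|_1\ge c\,(|a+\tilde a|+d|a|)/A. \tag{A.8}$$

Let $H$ be affine, with $\|\nabla H\|\le1$ and $|H|\le1/2$ at both points. Let $\Theta$ be a fixed smooth, compactly supported function with $|\Theta|\le1$ that equals the identity on $[-1/2,1/2]$. Apply (c) with $G=\Theta(H)\psi(\cdot/(2N))$, with $\pi$ uniform on the two points, and with $\xi$ from (b). This gives $\|\beta\|_\infty\le CA$ and $|\beta'v-H|\le C\sigma$ at both points. Hence

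$$|aH(y)+\tilde aH(\tilde y)|\le CA\|av(y)+\tilde av(\tilde y)\|_1+C\sigma(|a|+|\tilde a|).$$

Use this with $H=1/2$, and again with $H(y)=(d/2)\operatorname{sgn}a$ and $H(\tilde y)=(d/2)\operatorname{sgn}\tilde a$. Adding the two inequalities gives (A.8).

*Step 5: A thin random set.* Let $\xi$ have independent standard Cauchy components, and put

$$u=\xi'v/\sigma,\qquad S=\{y\in\Omega:|u(y)|\le1\},\qquad U=u1_S .$$

The variable $\xi'v(y)$ is Cauchy with scale $\|v(y)\|_1$. By (a),

$$\mathrm{Prob}(y\in S)\le C\sigma,\qquad \mathrm E[U(y)^2]\ge c\sigma/A. \tag{A.9}$$

The pair $(\xi'v(y),\xi'v(\tilde y))$ has characteristic function $\exp(-\|av(y)+\tilde av(\tilde y)\|_1)$. Suppose $d\ge C_2\sigma$. By (A.8) and Fourier inversion, its density is at most $CA^2/d$, and the mixed second derivative of the density is at most $CA^4/d^3$ in absolute value. Since $U$ is an odd function of $u$,

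$$\mathrm{Prob}(y,\tilde y\in S)\le CA^2\sigma^2/d,\qquad |\mathrm E[U(y)U(\tilde y)]|\le CA^4\sigma^4/d^3. \tag{A.10}$$

Use (A.9) for pairs with $d<C_2\sigma$. Because $r\ge2$, for $\sigma\le\rho\le1$,

$$\int_{\|\tilde y-y\|\le\rho}\mathrm{Prob}(y,\tilde y\in S)\,d\tilde y\le C\sigma^{r+1}+CA^2\sigma^2\rho^{r-1}\le CA^2\sigma^2\rho. \tag{A.11}$$

Now split pairs at distance $\sqrt\sigma$. Using (A.11) for near pairs and (A.10) for the others gives, with integrals over $\Omega$,

$$\mathrm E\Big[\Big(\int v_zU\Big)^2\Big]\le CA^2\sigma^{5/2}\int v_z^2+CA^4\sigma^{5/2}\Big(\int|v_z|\Big)^2 .$$

Let $W=\sum_{z\in J}|\int v_zU|$. By (a) and $|J|\le CN^r$,

$$\mathrm E[W]\le CA^3\sigma^{5/4}N^r. \tag{A.12}$$

Cover $\Omega$ by a grid of cubes $Q_j$ of side $\eta=A^{-7}$, and let $\psi_j$ be the bump of radius $\eta/2$ at the center of $Q_j$. By averaging over translations, the grid can be placed so that $\int_\Omega\sum_j\psi_j^2\ge cN^r$. Define

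$$I=\int_Su^2\sum_j\psi_j^2,\qquad Z=\sum_j|S\cap Q_j|^2,\qquad D=(|J|Z)^{1/4}.$$

By (A.9) and (A.11),

$$\mathrm E[I]\ge c\sigma N^r/A,\qquad \mathrm E|S|\le C\sigma N^r,\qquad \mathrm E[Z]\le CA^2\sigma^2\eta N^r. \tag{A.13}$$

We show that every realization with $\|\xi\|_1\le R$ satisfies

$$I\le CA^{1+7s}W+C\sqrt{|S|}\,D+C\sigma|S|. \tag{A.14}$$

Assume $|S|>0$, and let $G=\sum_je_j\psi_j$ for signs $e_j$. Let $\Pi_S$ be the projection in $L^2(S)$ on the span of the $v_z$. The functions $\psi_ju^2$ are orthogonal in $L^2(S)$, with squared norms at most $|S\cap Q_j|$. The fractions of these squared norms retained by $\Pi_S$ lie in $[0,1]$ and sum to at most $|J|$.

Averaged over all signs, therefore, $\|\Pi_S(Gu^2)\|^2$ is at most $\sqrt{|J|Z}=D^2$, and $(\int_SGu)^2$ is at most $Z\le|S|D^2$. Fix signs for which

$$\|\Pi_S(Gu^2)\|\le2D,\qquad \Big|\int_SGu\Big|\le2\sqrt{|S|}\,D .$$

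Apply (c) to this $G$, with $\pi$ having density proportional to $(1+Gu/2)1_S$. Let $q=\beta'v$. Then $\|\beta\|_\infty\le CA^{1+7s}$, so $\|\beta\|_1\le R$. Comparing $\beta$ with $0$ in (c) gives $\int_Sq^2\le C|S|$. Comparing it with $\beta\pm\xi$, which changes $q$ by $\pm\sigma u$, gives

$$\Big|\int_S(G-q)\,u\,(1+Gu/2)\Big|\le C\sigma|S| .$$

Expanding the product,

$$I/2\le\Big|\int_Squ\Big|+\Big|\int_SqGu^2\Big|+\Big|\int_SGu\Big|+C\sigma|S| .$$

The first term is at most $\|\beta\|_\infty W$. The second is at most $C\sqrt{|S|}\,\|\Pi_S(Gu^2)\|$. This proves (A.14).

Finally, $\mathrm{Prob}(\|\xi\|_1>R)\le|J|^2/R\le C\sigma^2$, and $I\le CN^r$ always. Take expectations in (A.14), use (A.12) and (A.13), and divide by $\sigma N^r$. The result is

$$c/A\le C\big(A^{4+7s}\sigma^{1/4}+A^{1/2}\eta^{1/4}+\sigma\big)\le CA^{-5/4},$$

which is false for large $K$. QED.

The next lemma passes from densities that vary with $n$ to a fixed one. For $E\subset\mathcal X$, let $e_n=\sup_{x\in E}|\hat g(x)-g_0(x)|$.

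*Lemma A.2. Let $a_n>0$. Suppose that for every bounded density $f$ with $\inf f>1/2$, and every small $t>0$, one of the following holds along a subsequence.*

*(i) There are $u_n\in V$ and $\bar x_n\in E$ with $|u_n(\bar x_n)|/(\sqrt n\,a_n\|u_n\|_{dx})\to\infty$.*

*(ii) There are densities $f_n\ge1/2$ with $\int|f_n-f|\le2t$, and functions $\phi_n$ with $|\phi_n|_s\le1$, such that $\sup_E|\hat\Pi\phi_n-\phi_n|/a_n\to\infty$ in probability under $f_n$.*

*Then $\limsup_n\mathrm{Prob}(e_n>a_n)=1$ for generic $(f,g_0)$.*

*Proof.* Let $O_j$ be the set of pairs for which $\mathrm{Prob}(e_n>a_n)>1-1/j$ for some $n\ge j$. For fixed $n$, this probability is Lipschitz in $f$, uniformly in $g_0$, and lower semicontinuous in $g_0$ by Fatou's lemma. So $O_j$ is open. To show that it is dense, it suffices to approximate pairs $(f,g_0)$ with $f$ as in the statement.

In case (i), condition on the regressors. If $P'P$ is nonsingular, $\hat g(\bar x_n)$ is normal with variance at least $u_n(\bar x_n)^2/\sum_iu_n(x_i)^2$. The denominator is $O_p(n\|u_n\|_{dx}^2)$, so $(f,g_0)\in O_j$.

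In case (ii), consider the functions $g_0+lt\phi_n/(2j)$ for $l=1,\dots,2j$, with common regressors and disturbances. Their estimation errors differ by nonzero integer multiples of $t(\hat\Pi\phi_n-\phi_n)/(2j)$. With probability approaching one, at most one of them has $e_n\le a_n$. For large $n$ in the subsequence, one of these functions, paired with $f_n$, therefore belongs to $O_j$. Its distance from $(f,g_0)$ is at most $3t$. QED.

We also need a standard sampling bound. Suppose the regressors have distribution $F$ with density at least $1/2$, and that $\zeta=\zeta(V)$ satisfies $\zeta^2\log(2\dim V)/n\to0$. Take $p^K$ orthonormal under $F$, so that $\|p^K(x)\|^2\le2\zeta^2$. The matrix Chernoff bound (Tropp, 2012) gives

$$\mathrm{Prob}(\lambda_{\min}(P'P/n)<1/2)\le\dim V\exp(-cn/\zeta^2)\to0 .$$

The vector $n^{-1}\sum_ip^K(x_i)(\phi-\Pi_F\phi)(x_i)$ has mean zero and expected squared norm at most $2\zeta^2\|\phi\|_F^2/n$. Hence, uniformly in such $F$ and in $\phi$,

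$$|\hat\Pi\phi-\Pi_F\phi|_0=O_p(\zeta^2\|\phi\|_F/\sqrt n). \tag{A.15}$$

*Proof of Theorem 1.* Let $a_n=n^{\delta-s/(2s+r)}$ and $\bar K=\lceil n^{r/(2s+r)+4\delta}\rceil$. Choose $\delta>0$ so small that

$$\bar K^{1+s/r}=o(n),\qquad \bar K^{\kappa-s/r}/a_n\to\infty .$$

We verify Lemma A.2 with $E=\mathcal X$. If $\zeta(V)^2>\bar K$ infinitely often, then (i) holds, because $\sqrt{\bar K/n}/a_n\to\infty$.

Otherwise $\dim V\le\zeta(V)^2\le\bar K$ for large $n$. Apply Lemma A.1 with $dF_0=f\,dx$ and with $\bar K$ in place of $K$. Scale the resulting $g$ to obtain $\phi_n$ with $|\phi_n|_s=1$, and normalize $F_0+\nu$ to obtain a density $f_n$. Neither operation changes $\Pi_F$. For small $t$ we have $f_n\ge1/2$ and $\int|f_n-f|\le2t$.

Since $\bar K/\sqrt n=o(\bar K^{1/2-s/(2r)})$, the sampling error (A.15) is negligible relative to the last term of (A.1). Thus $|\hat\Pi\phi_n-\phi_n|_0\ge\bar K^{\kappa-s/r}$ with probability approaching one, which gives (ii). QED.

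*Proof of Theorem 2.* Let $m=\lceil s\rceil-1$. By equivalence of norms, for $b$ large enough, every polynomial $q$ of degree at most $m$ on a cube satisfies $|q|\ge\frac12\sup|q|$ throughout some subcube. With probability approaching one, every subcube contains at least $cn/L^r$ observations.

On that event both fits are unique. Conditional on the regressors, each is normal at every point, with variance at most $CL^r/n$. The supremum of a polynomial on a cube is bounded by a constant times its maximum on a fixed finite grid. The stochastic terms are therefore $O_p(\sqrt{L^r\log n/n})$ uniformly. It remains to bound the conditional biases by $CL^{-s}$.

For $\tilde g$, the weights $\omega_i$ on a cube sum to $b^r$, and $\sup q^2\le4\sum_i\omega_iq(x_i)^2$. The weighted projection thus has bounded sup norm, and Taylor's theorem gives the bound.

For $\hat g$ with $s\le1$, the fit is a cell average and the bound is immediate. For $r=1$, the residual $g_0-\hat\Pi g_0$ has at least $m+1$ zeros on each interval. Otherwise some polynomial of degree at most $m$ would share its sign, contradicting the normal equations. So $\hat\Pi g_0$ interpolates $g_0$ at $m+1$ points of the interval, and Newton's remainder formula gives the bound. QED.

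*Proof of Theorem 3.* Write $\zeta=\zeta_K$. For both bases, $\zeta(V)\le C\zeta$ and $\inf_{q\in V}|g_0-q|_0\le CK^{-s/r}$ (see Newey, 1997, proofs of Theorems 4 and 7; Lorentz, 1986; Schumaker, 1981).

When $\lambda_{\min}(P'P/n)\ge1/2$, the conditional bias is thus at most $C\zeta K^{-s/r}$, and the conditional variance is at most $C\zeta^2/n$. The sup norm on $V$ is bounded by a constant times the maximum over $O(K)$ points, given by a Chebyshev grid or by a fixed grid in each cell. This proves the upper bound.

For the lower bound, we construct $u\in V$ and a signed measure $\mu$ with $O(K)$ atoms that have three properties.

1. $\int q\,d\mu=q(\mathbf 1)$ for $q\in V$, and $\mu$ has total variation at most $C_3\zeta$.
2. $u(\mathbf 1)=1$, $\|u\|_{dx}\le C/\zeta$, and $|u|\le C/\zeta$ on the support of $\mu$.
3. For each $\epsilon>0$ and large $K$, apart from exceptional atoms of total variation at most $\epsilon\zeta$, each atom is at least $c_\epsilon K^{-1/r}$ from all the others.

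Given these, apply Lemma A.2 with $E=\{\mathbf 1\}$. If $n^{-1/2}\ge K^{-s/r}$ infinitely often, $u$ gives (i).

Otherwise let $\nu=t|\mu|/(C_3\zeta)$, $dF=f\,dx+d\nu$ and $k=k_F(\mathbf 1,\cdot)$. By Property 2 and $\zeta(V)\le C\zeta$, we have $k(\mathbf 1)=\|k\|_F^2\asymp\zeta^2$. By Property 1,

$$\int k\operatorname{sgn}(\mu)\,d\nu=tk(\mathbf 1)/(C_3\zeta)\ge c\zeta .$$

Let $G$ be the sum of bumps of radius $\rho K^{-1/r}$ and height $\operatorname{sgn}\mu$ at the nonexceptional atoms, with $\rho<c_\epsilon/2$. By the Cauchy–Schwarz inequality,

$$\Pi_FG(\mathbf 1)\ge\zeta(c-C\sqrt\epsilon-C\rho^{r/2}).$$

Choose $\epsilon$ and then $\rho$ small, and take $\phi_n=cK^{-s/r}G$ with $|\phi_n|_s\le1$. Replace the atoms of $\nu$ by narrow densities, and normalize $F$. The population bias at $\mathbf 1$ is at least $c\zeta K^{-s/r}$, and the sampling error (A.15) is of smaller order. This gives (ii).

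*Splines.* Let $h$ be the knot spacing and $\bar t=1-h$. On the edge $x_2=\dots=x_r=1$, over the last two intervals, a spline equals

$$q_0(x_1)+a[(x_1-\bar t)_+/h]^m,$$

where $q_0$ is a polynomial of degree at most $m$. Take $m+1$ equally spaced points inside $(\bar t-h,\bar t)$, and the further point $\bar t+hK^{-1/(2m)}$. The values at the first $m+1$ points determine $q_0$ with bounded coefficients. The last value then determines $a$, with coefficients $O(\sqrt K)$. This gives $\mu$. Take $u=\prod_j[(x_j-\bar t)_+/h]^m$. All three properties follow.

*Power series.* Rescale to $[-1,1]^r$. We first construct a univariate polynomial of Bernstein–Szegő type. The use of polynomials without zeros in the disc follows Aptekarev et al. (2016). For a large integer $\ell$, let

$$c_j=(j+1)^{-1/2},\qquad d=\lfloor\ell/4\rfloor,\qquad \Gamma(z)=\sum_{j=0}^dc_jz^j .$$

By the Eneström–Kakeya theorem, $\Gamma$ has no zeros in the closed unit disc.

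Put $z=e^{i\theta}$ with $0\le\theta\le\pi$, and let $\bar\theta=\theta+1/\ell$. Splitting at $j=1/\bar\theta$ and summing by parts shows that all partial sums of $\Gamma$ are $O(\bar\theta^{-1/2})$. A second summation by parts gives $|\Gamma'|\le C\ell\bar\theta^{-1/2}$. Also $|\Gamma|\ge c\bar\theta^{-1/2}$. For $d\theta\le1$ this follows by taking real parts, and otherwise from

$$\theta|\Gamma|\ge\operatorname{Re}[(1-z)\Gamma]\ge\sum_{j=1}^d(c_{j-1}-c_j)(1-\cos j\theta)\ge c\sqrt\theta .$$

Let $\Phi(z)=[\Gamma(z)/\Gamma(1)]^3[1+\sqrt\ell(1-z)]$. It has degree at most $\ell$ and no zeros in the closed disc, and

$$|\Phi(e^{i\theta})|\asymp(1+\ell\theta)^{-3/2}(1+\sqrt\ell\,\theta),\qquad \Phi(0)\asymp1/\ell .$$

Define

$$\omega_\ell(\cos\theta)=\operatorname{Re}[e^{-i\ell\theta}\Phi(e^{i\theta})]=|\Phi|\cos\varphi,\qquad \varphi=\ell\theta-\arg\Phi .$$

Then $\omega_\ell(1)=1$ and $\int\omega_\ell^2\le C/\ell^2$. The leading Chebyshev term of $\omega_\ell$ is $b_\ell T_\ell$, where $b_\ell=\Phi(0)$.

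The phase $\varphi$ runs from $0$ to $\ell\pi$, with $\ell/2\le\varphi'\le C\ell$. The lower bound holds because each zero of $\Phi$ contributes less than $1/2$ to the derivative of $\arg\Phi$. So $\omega_\ell$ has zeros $\cos\theta_j$, $j=1,\dots,\ell$, with $\theta_j\asymp j/\ell$ and $\theta_{j+1}-\theta_j\asymp1/\ell$.

Let $\mu_\ell$ be the measure on these zeros given by Lagrange interpolation at the point $1$. It represents evaluation at $1$ for degrees below $\ell$. Its $j$th atom has absolute value

$$\cot(\theta_j/2)\big/\big[|\Phi(e^{i\theta_j})|\varphi'(\theta_j)\big]\le C\sqrt{\ell/j}. \tag{A.16}$$

Let $m$ now be the largest degree in the power series, so that $m^r\asymp K$. Start with a multi-index of degree $m+1$ whose components differ by at most one. Below it, choose a minimal multi-index $\alpha$ that is not in the series. Then $|\alpha|\ge m$, so every $\alpha_j\asymp m$. Put

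$$\mu=\delta_{\mathbf 1}-\bigotimes_{j=1}^r(\delta_1-\mu_{\alpha_j}),\qquad u_0=\prod_j\omega_{\alpha_j}(x_j)-\prod_jb_{\alpha_j}T_{\alpha_j}(x_j).$$

Every monomial in the series has some exponent below the corresponding $\alpha_j$, so the tensor product annihilates it. With (A.16), this gives Property 1.

The monomial $x^\alpha$ cancels in $u_0$, so $u_0\in V$ by minimality. The first product in $u_0$ vanishes on the support of $\mu$, and the second is $O(1/K)$ everywhere. Hence $u=u_0/u_0(\mathbf 1)$ has Property 2.

Finally, by (A.16), the first and last $\epsilon'\ell$ atoms of $\mu_\ell$ have total variation at most $C\sqrt{\epsilon'}\,\ell$. Each of the others is at least $c\epsilon'/\ell$ from its neighbors and from $1$. Declare an atom of $\mu$ exceptional if some coordinate equals $1$ or is one of these extreme zeros. For small $\epsilon'$ this gives Property 3. QED.
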